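# The worst-case ratio of the iterative rounding method for mincost k-connected spanning subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Aazami, Cheriyan and Laekhanukit found extreme points of the setpair LP for the mincost $k$-connected spanning subgraph problem in which every unfixed variable has value about $2/\sqrt{k}$. Their example defeats the usual analysis of iterative rounding, but gives no lower bound on the cost of the output. We prove that on undirected graphs the worst-case approximation ratio of the method, with ties broken adversarially, is $\sqrt{2k}+O(\log k)$. The same estimate holds for the reciprocal of the smallest infinity norm of a nonzero extreme point. For each $k\ge 32$ we also give an instance on which the ratio is $\Omega(\sqrt{k})$ under every tie-breaking rule, even if the output is pruned optimally.

*Keywords:* approximation algorithms, iterative rounding, node connectivity, setpair relaxation, extreme points, tight examples

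## 1. Introduction

Iterative rounding builds a network one edge at a time. It solves an LP relaxation, buys an edge of largest value, and repeats. Jain [9] introduced the method and proved that it is a 2-approximation for edge-connectivity requirements. We determine how it performs on the *mincost $k$-connected spanning subgraph* problem. The input is an undirected $k$-connected graph with nonnegative edge costs, and we seek a cheapest spanning subgraph that remains connected after any $k-1$ nodes are deleted.

Fleischer, Jain and Williamson [6] obtained the ratio 2 for $k\le2$. Cheriyan, Vempala and Vetta [5], building on [4], used iterative rounding in an $O(\sqrt{n/\varepsilon})$-approximation for $n$-node graphs with $k\le(1-\varepsilon)n$. Cheriyan and Végh [3] combined it with a preprocessing step to get the ratio 6 when $n$ is large in terms of $k$; see also [8]. Belgi and Nutov [2] recently obtained the ratio 23 for all $n$ and $k$ by rounding the same LP differently. The relaxation therefore has a constant integrality gap.

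The closest earlier work is by Aazami, Cheriyan and Laekhanukit [1]. For target connectivity $4p(p-1)+1$, they construct an extreme point whose unfixed variables all equal $1/p$, which is about $2/\sqrt k$. This concerns a single iteration. It leaves open whether later iterations make up for the loss, and how small an extreme point can be.

We show that the right value is asymptotically $1/\sqrt{2k}$, and that the method can lose the whole factor $\sqrt{2k}$ against an optimal solution. A second example shows that no tie-breaking rule or final deletion of edges improves the order of magnitude.

Both examples use the layout of columns, $w$-nodes and a central clique from [1], which derives from Ravi and Williamson [12]. We redesign the columns so that each simulates a flow network, representing arcs by edges between matched cliques as in Lando and Nutov [11]. The costs keep the LP solution fractional through many purchases. The upper bound starts from the uncrossing of setpairs [3, 5] and uses heavy paths [13]. The idea of counting nodes shared by several boundaries is due to Fukunaga, Nutov and Ravi [8].

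We use the following notation. The graph is $G=(V,E)$, with $n=|V|>k$, and opt is the optimal cost. A *setpair* [7] is a pair $W=(W_t,W_h)$ of disjoint nonempty node sets, its *tail* and *head*. Its *boundary* is $\Gamma(W)=V\setminus(W_t\cup W_h)$, and $f(W)=k-|\Gamma(W)|$. An edge *covers* $W$ if it joins the tail to the head, and $\delta(W)$ is the set of these edges. The relaxation is

$$
\min\sum_{e\in E}c_ex_e\quad\text{subject to}\quad x(\delta(W))\ge f(W)\ \text{ for all }W,\qquad 0\le x\le1 .
$$

A *residual LP* fixes some variables at 0 or 1. The others are *free*, and we regard a solution as a vector on the free edges.

Call a setpair *open* if no edge fixed at 1 covers it. It suffices to check the constraints of open setpairs (cf. [2]). Indeed, a violated setpair covered by such an edge has $f\ge2$, so one of its sides has at least two nodes. Moving the edge's end on that side into the boundary preserves the violation, and we may repeat this step.

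A *run* of the method is as described in [1]. While the bought edges do not form a $k$-connected spanning subgraph, fix them at 1, compute an optimal extreme point, and buy a free edge of largest value.

Let $\alpha(k)$ be the supremum of the output cost divided by opt, over all instances with $\mathrm{opt}>0$ and all runs. Let $\rho(k)$ be the supremum of $1/\|x\|_\infty$ over all nonzero extreme points of residual LPs. Buying $e$ lowers the LP optimum by at least $c_ex_e$, so $\alpha(k)\le\rho(k)$. In this notation, [1] proves $\rho(4p(p-1)+1)\ge p$.

**Theorem 1.1.** *For every $k\ge7$,*

$$
\Big\lfloor\sqrt{2k}+\tfrac12\Big\rfloor\ \le\ \alpha(k)\ \le\ \rho(k)\ \le\ \sqrt{2k}+3\lceil\log_2k\rceil+12 .
$$

*The last two inequalities hold for every $k\ge2$.*

**Theorem 1.2.** *For every $k\ge32$ there is an instance with $O(k^{3/2})$ nodes and $\mathrm{opt}>0$ such that, in every run, every $k$-connected spanning subgraph of the output costs at least $\frac{\sqrt k}{270}\,\mathrm{opt}$.*

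The number of nodes in Theorem 1.2 is optimal up to a constant factor, by Corollary 3.5.

## 2. Extreme point examples

### 2.1. The base graph

Put $K=k-1$. Each example has a base graph $G_0=(V,E_0)$ of the following form.

- A *column* of height $H$ consists of a node $v$ and cliques $C_i=\{u_{i,1},\dots,u_{i,K}\}$ for $1\le i\le H$. It has $K$ distinct *ports* $u_{H+1,1},\dots,u_{H+1,K}$, which lie outside all columns. The node $v$ is adjacent to all of $C_1$, and $u_{i,a}$ is adjacent to $u_{i+1,a}$ for $1\le i\le H$. Columns are disjoint.

- Each port is either a *$w$-node* or a node of the *central clique* $C_*$. A node of $C_*$ is a port of at most one column.

- A $w$-node is a port of $d\le K-2$ columns and has $K-d$ neighbours in $C_*$, so its degree is $K$. Two of these neighbours are *private*: they have no other neighbour outside $C_*$. The rest come from a common pool of $K$ nodes.

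- The clique $C_*$ is the disjoint union of its ports, the private nodes, the pool, and one more node $r$.

| | Section 2.3 | Section 2.4 |
|---|---|---|
| parameter $p$ | $\lfloor\sqrt{2k}+1/2\rfloor$ | largest power of two with $2p^2\le k$ |
| columns | $p$ of height $R+1$, and $p$ of height 1 | $p+1$ of height 1 |
| $w$-nodes | $p(p-1)$ | $3p^2/2+p$ |

*Table 1: Parameters of the two examples.*

### 2.2. Augmenting edges

Each column has a directed *network*. Its vertices are a source, a sink, and the *stations* $(i,a)$ with $1\le i\le H$ and $1\le a\le K$. Station $(i,a)$ has *level* $i$, *exit* $u_{i,a}$ and *entry* $u_{i+1,a}$. The source has level 0 and exit $v$. A station whose entry is a $w$-node is named after that node.

The arcs will be specified in each example. The arcs of a network are represented by distinct edges, called *links*.

- An arc into a station joins two distinct vertices, and either stays on its level or goes up one level. Its link joins the exit of its first vertex to the entry of its second.
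- The link of an arc into the sink starts at the exit of its first vertex. It ends at $r$, or at a $w$-node that is not a port of this column, or in a second column sharing no port with this one. In the last case it also represents an arc into the sink of the second column.

Let $F$ be the set of links. It is disjoint from $E_0$, and the input graph is $(V,E_0\cup F)$.

**Claim 2.1.** *Fix $E_0$ at 1, and let $x\in[0,1]^F$.*

*(a) Suppose every network carries a unit source–sink flow under the capacities $x$, and the links at each $w$-node have total value at least 1. Then $x$ is feasible.*

*(b) Suppose $x$ is feasible. Then the links at each $w$-node have total value at least 1. So do the arcs leaving $Y$, whenever $Y$ consists of the source of a network, all its stations below some level $i$, and any set of its stations of level $i$. In particular, a network of height 1 carries a unit flow.*

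The proof is in Appendix A.1.

Base edges have cost zero. Raising them to 1 preserves feasibility and cost. Hence, whichever base edges a run has bought, the link values of its current solution are optimal for the LP in which all of $E_0$ and the bought links are fixed at 1. We call this the *link LP*.

### 2.3. An example with the optimal constant

Let $k\ge7$ and $p=\lfloor\sqrt{2k}+1/2\rfloor$. Then $p\ge4$ and $K\ge\binom p2\ge p+2$. Let $R$ be a positive integer.

The $w$-nodes are $w_{j,a}$ for $1\le j\le p$ and $2\le a\le p$. Split them into two sets $X_A,X_B$ of size $\binom p2$. For each $j$ there is a column $A_j$ of height $R+1$ and a column $B_j$ of height 1. The $w$-nodes among their ports are $X_A$ and $X_B$, respectively.

For each $j$, partition the $w$-nodes into the sets

$$
X(j,1)=\{w_{j',b}:j'\ne j\},\qquad X(j,a)=\{w_{j,a}\}\quad(2\le a\le p).
$$

*Strand* $(j,a)$ consists of two source–sink paths.

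- In the network of $A_j$, it visits $(1,a),\dots,(R,a)$ and then the stations of $X(j,a)\cap X_A$.
- In the network of $B_j$, it visits the stations of $X(j,a)\cap X_B$.

The $w$-nodes are visited in any fixed order. The last arcs of the two paths are represented by the same link, and there are no other arcs.

Write $e_{j,a,i}$ for the $i$-th link of the path in $A_j$. For $i\le R$ we call it a *toll of level $i$*. All other links are *core links*. By Claim 2.1(b), feasible solutions satisfy three families of inequalities. First, if $I$ consists of one core link from each of the $p$ paths of one network, then

$$x(I)\ge1.\tag{1}$$

Second, for every $w$-node $w$,

$$x(\{e\in F:e\text{ is incident to }w\})\ge1.\tag{2}$$

Third, for all $j$, all $1\le i\le R$ and all $Q\subseteq\{1,\dots,p\}$,

$$\sum_{a\notin Q}x(e_{j,a,i})+\sum_{a\in Q}x(e_{j,a,i+1})\ge1.\tag{3}$$

Let $x^*$ give the value $1/p$ to every link.

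**Claim 2.2.** *The vector $x^*$ is feasible and satisfies (1)–(3) with equality. On the core links, it is the only vector satisfying (1) and (2) with equality.*

*Proof.* Each network consists of $p$ arc-disjoint paths. The node $w_{j,a}$ lies on $p$ strands, namely $(j,a)$ and $(j',1)$ for $j'\ne j$. Together with Claim 2.1(a), this gives the first statement.

Equality in (1) forces the core links of a path to have a common value. The two paths of strand $(j,a)$ share a link, so they have the same value $\varphi_{j,a}$. Put $\Delta=1-\sum_j\varphi_{j,1}$. Equality in (2) gives $\varphi_{j,a}=\varphi_{j,1}+\Delta$ for $a\ge2$, and then (1) gives $p\varphi_{j,1}+(p-1)\Delta=1$. Summing over $j$ yields $p(p-2)\Delta=0$. Thus $\Delta=0$ and all values are $1/p$. ∎

Let $\sigma(x)$ be the sum of the slacks in (1) and (2). This system does not depend on $R$, and it has full column rank by Claim 2.2. So there is a positive integer $\kappa$, independent of $R$, such that every feasible $x$ satisfies

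$$\sum_{e\text{ core}}|x_e-1/p|\le\kappa\,\sigma(x).\tag{4}$$

A toll of level $i$ costs $i$. A core link costs $\kappa R+1$ times the number of inequalities (1) and (2) in which it occurs.

**Claim 2.3.** *Let $1\le i\le R$. Suppose the bought links are all tolls of level less than $i$ and any set of tolls of level $i$. Then the restriction of $x^*$ to the free links is the unique optimum of the link LP.*

The proof is in Appendix A.2.

*Proof of the lower bound in Theorem 1.1.* By Claim 2.3, the vector equal to 1 on $E_0$ and to $x^*$ on $F$ is an optimal extreme point as long as no link has been bought. A run may therefore begin by buying $E_0$. By the same claim, it may then buy all tolls in order of level. It cannot stop earlier, because the $w$-nodes still have degree $k-1$. This run pays at least $p^2R(R+1)/2$.

By Claim 2.1(a), the base edges, the core links and the tolls $e_{j,1,i}$ form a feasible solution. For fixed $k$ it costs $pR(R+1)/2+O(R)$. Letting $R\to\infty$ gives $\alpha(k)\ge p$. ∎

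The same bound holds, with no tie-breaking, for the variant that buys all edges of largest value together, since that variant buys all links at once.

### 2.4. An example for every tie-breaking rule

Let $k\ge32$, and let $p\ge4$ be the largest power of two with $2p^2\le k$. Take the affine plane over $\mathbb F_p$. Number its parallel classes $0,\dots,p$, with the vertical class last. If class $j\le p-2$ has slope $m$, let $\ell_j$ be the line $Y=mX+m^2$. A quadratic has at most two roots, so each point lies on at most two of the lines $\ell_j$.

Split the lines of each class $j<p$ into pairs. The $w$-nodes are

- the $p^2$ points of the plane;
- nodes $z_0,\dots,z_{p-1}$;
- one *gate* for each of the $p^2/2$ pairs of lines.

Their number is $3p^2/2+p\le K$. Each class $j$ has a column of height 1. Every $w$-node is a port of this column, except $z_j$ when $j<p$. Its network consists of the following source–sink paths.

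- **Line routes.** The route of a line $\ell$ in class $j$ visits the gate of $\ell$ if $j<p$, then the points of $\ell$, and then $z_{j+1}$ if $j\le p-2$ and $\ell=\ell_j$. Its last link ends at $z_j$ if $j<p$, and at $r$ if $j=p$. Paired lines share their first link, which we call a *gate link*.
- **The direct route.** This is a single arc, whose link ends at $r$.
- **The detour.** This visits all gates of the other classes, and its last link ends at $r$.

There are no other source–sink paths.

Give each point $w$ the weight $y_w=7/p$, and each $z_j$ the weight 2. All other nodes have weight zero. Let $y(\ell)\le11$ be the total weight of the nodes at which the links of route $\ell$ end.

A gate link costs 1. Any other link of a line route costs twice the weight of the node where it ends. The last link also has a surcharge, at least 1, that makes the cost of the route exactly $13+y(\ell)$. The direct route costs 13. The detour costs $13+\eta$, shared equally by its links, where $0<\eta\le1$. All links have positive cost.

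The nodes $z_j$ force slightly different values in different classes. Define

$$
\gamma_j=\frac1{p+1}+\frac{(-1)^j}{p^{j+1}(p+1)}\quad(0\le j<p),\qquad
\gamma_p=1-\sum_{j<p}\gamma_j=\frac1{p+1}-\frac{1-p^{-p}}{(p+1)^2}.
$$

Then $p\gamma_0=1$, and $p\gamma_j+\gamma_{j-1}=1$ for $1\le j<p$. The numbers $\gamma_0,\dots,\gamma_{p-1}$ are distinct, and the least of them is $\gamma_1=(p-1)/p^2$.

Put $\beta_j=1-p\gamma_j$. Then $\beta_0=0$, $\beta_j=\gamma_{j-1}$ for $1\le j<p$, and $\sum_{j=0}^p\beta_j=1$. For every $j$,

$$
0<\gamma_j\le\frac1p<2\gamma_1,\qquad 0\le\beta_j<\frac{2p+1}{(p+1)^2}<2\gamma_1.\tag{5}
$$

The last inequality is equivalent to $p^2-2p-2>0$.

**Claim 2.4.** *For all sufficiently small $\eta>0$, every optimum of the link LP has the following properties.*

*(a) Suppose only gate links have been bought, and at most one column has both bought and free gate links. Then each free gate link of column $j$ has value $2\gamma_j$, and each link that is not a gate link has value less than $2\gamma_1$.*

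*(b) Suppose all gate links have been bought and no detour link has. Then every detour link has value zero.*

The proof is in Appendix A.3.

*Proof of Theorem 1.2.* A run cannot stop while some gate has degree $k-1$ or less. By Claim 2.4(a) and induction, the first links it buys are all the gate links, column by column in decreasing order of $\gamma_j$. By Claim 2.4(b), it never buys a detour link afterwards.

A gate is therefore incident in the output only to its $k-1$ base edges and its gate link. Every $k$-connected spanning subgraph of the output contains all gate links, and costs at least $p^2/2$.

For a cheaper solution, take $E_0$, one line route in each column, one link at each point, and the detour of column $p$. This is feasible by Claim 2.1(a), and costs at most $24(p+1)+14p+14=38(p+1)$. Since $p\ge4$ and $p>\sqrt{k/8}$, the ratio is at least

$$\frac{p^2}{76(p+1)}\ge\frac p{95}\ge\frac{\sqrt k}{270}.$$

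Every solution uses a link, so $\mathrm{opt}>0$. The graph has $O(pk)=O(k^{3/2})$ nodes. ∎

## 3. The upper bound

Let $k\ge2$, and let $x$ be a nonzero extreme point of a residual LP. In this section $p=1/\|x\|_\infty$ is a real number, and we may assume $p>1$. Let $E_x$ be the support of $x$, and let $\chi(W)$ be the incidence vector of $\delta(W)\cap E_x$.

### 3.1. A family of tight setpairs

Call $W$ *tight* if it is open and $x(\delta(W))=f(W)\ge1$. Its boundary then has fewer than $k$ nodes. The *size* of $W$ is $|W|=|W_t|$. Write $A\preceq B$ if $A_t\subseteq B_t$ and $A_h\supseteq B_h$.

**Claim 3.1.** *There is a family $\mathcal L$ of tight setpairs whose vectors $\chi(W)$ form a basis of $\mathbb R^{E_x}$, such that any two members $A,B$ satisfy the following.*

*(a) If their tails meet, then they are comparable.*

*(b) If their tails are disjoint, then $A_t\subseteq\Gamma(B)$, or $B_t\subseteq\Gamma(A)$, or both $A_t\subseteq B_h$ and $B_t\subseteq A_h$.*

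The proof is in Appendix A.4. By (a), the order makes $\mathcal L$ a rooted forest in which siblings have disjoint tails.

An orientation $(u,v)$ of an edge of $E_x$ *leaves* $W$ if $u\in W_t$ and $v\in W_h$. A *dart* is an orientation that leaves some member of $\mathcal L$. Its value is that of its edge. The members left by a dart form an upward path in the forest, and the highest is its *top*. The darts leaving a member $W$ have total value $f(W)$.

For each non-leaf $S$, choose a child $S^-$ of largest size, and call the other children *light*. Joining each $S$ to $S^-$ partitions $\mathcal L$ into *heavy paths*, each starting at a leaf. Let $m_P$ be the size of the highest member of the heavy path $P$.

### 3.2. Counting the edges

Put $\lambda=\lceil\log_2k\rceil$, and fix an integer $s$ with $1\le s\le k$. A member $S$ is *exceptional* if

1. it is a leaf; or
2. $|S^-|<k$ and $|S|\ge2|S^-|$; or
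3. it has two children of size at least $s$.

Any other member is *rising*, *falling* or *flat*, according as $f(S)-f(S^-)$ is positive, negative or zero. Let $\nu$ be the number of rising and falling members.

Define $\epsilon_P=m_P$ if $m_P<s$, and $\epsilon_P=\lambda+2$ otherwise. There are at most $\sum_P\epsilon_P$ exceptional members. Indeed, those of types 1 and 2 on one path have distinct sizes, and there are at most $1+\lambda$ of them. A member of type 3 can be charged to the path ending at one of its light children of size at least $s$.

If $S$ is flat, then $\delta(S)\cap E_x$ and $\delta(S^-)\cap E_x$ are different sets of equal value. Hence some dart has top $S^-$. Let $S$ *mark* one such dart.

**Claim 3.2.** *No edge has two marked darts. If $S$ marks a dart whose reverse is a dart with top $D$, then $D_t\subseteq S^-_h\setminus S_h$.*

Give a dart with top $D$ the weight $\min(|D|,s+1)$. Let $J$ be the total weight of the unmarked darts. We bound $J$ from both sides.

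**Claim 3.3.** $\displaystyle J\ge p\nu+(p-1)\sum_P\min(m_P,s).$

**Claim 3.4.** *Let $(M,\mu)=(k,\lambda)$, or let $M>0$ be arbitrary and $\mu=n/M$. Then*

$$
J\le2(s+1)\nu+\sum_P\Big(2(s+1)\epsilon_P+\min(m_P,M)+\mu\min(m_P,s+1)\Big).
$$

These three claims are proved in Appendices A.5–A.7.

*Proof of the upper bound in Theorem 1.1.* If $p\ge2(s+1)$, then Claims 3.3 and 3.4 give a path $P$ with

$$(p-1)\min(m_P,s)\le2(s+1)\epsilon_P+\min(m_P,M)+\mu\min(m_P,s+1).$$

Considering $m_P<s$ and $m_P\ge s$ separately, we obtain

$$
p\le\max\Big\{2s+4+\mu,\ \ 1+\frac Ms+\Big(1+\frac1s\Big)(2\lambda+4+\mu)\Big\}.\tag{6}
$$

This also holds if $p<2(s+1)$.

Take $(M,\mu)=(k,\lambda)$ and $s=\lceil\sqrt{k/2}\,\rceil$. The first term is at most $\sqrt{2k}+\lambda+6$. Since $k\le2s^2\le2^{2s-1}$, we have $(3\lambda+4)/s\le7$. So the second term is at most $\sqrt{2k}+3\lambda+12$. ∎

**Corollary 3.5.** *For $k\ge2$, every nonzero extreme point of a residual LP has infinity norm $\Omega(n^{-1/3})$. Hence an instance on which some run has ratio $\Omega(\sqrt k)$ has $\Omega(k^{3/2})$ nodes.*

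*Proof.* If $n>k^3$, use Theorem 1.1. Otherwise use (6) with $s=\lceil n^{1/3}\rceil$, $M=n^{2/3}$ and $\mu=n^{1/3}$. ∎

## 4. Conclusions

The approximation ratio of iterative rounding and its extreme point bound both equal $\sqrt{2k}+O(\log k)$. The usual analysis of the method is thus tight up to an additive logarithmic term. The base graphs of Section 2 are $(k-1)$-connected, as Appendix A.1 shows, so the lower bounds already hold for augmenting the connectivity by one.

We have not determined whether the logarithmic term is needed. Also, the constant $\sqrt2$ in the lower bound on $\alpha(k)$ uses adversarial tie-breaking. Theorem 1.2 shows that the best tie-breaking rule still has ratio $\Theta(\sqrt k)$, but its leading constant remains open.

## Appendix A. Proofs of claims

### A.1. Proof of Claim 2.1

The *rails* of a column are the $K$ paths $v,u_{1,a},\dots,u_{H+1,a}$, each extended by one private neighbour if its port is a $w$-node. They end in $C_*$ and share only $v$.

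(a) Let $W$ be a setpair covered by no base edge, with $|\Gamma(W)|\le K$. The nonempty clique $C_*\setminus\Gamma(W)$ lies in one side. By symmetry, assume it lies in the head.

Suppose the tail meets no column. It then consists of $w$-nodes. The $K$ base neighbours of one of them fill the boundary, leaving no room for the private neighbours of a second. So $W_t=\{w\}$, $f(W)=1$, and every link at $w$ covers $W$.

Now suppose the tail meets a column. Then $C_i\subseteq W_t\cup\Gamma(W)$ for some $i$, so each rail meets the boundary at or after $C_i$. The boundary therefore consists of exactly one node of each rail, and $f(W)=1$. The nodes that follow it on the rails lie in the head. Some node that precedes it lies in the tail, hence so does $v$, and hence so do all nodes that precede it. Consequently, the entry of a station is in the head exactly when its exit is not in the tail.

Next consider the far end of a link representing an arc into the sink. It lies on no rail of this column, so it is not in the boundary. It is not in the tail either:

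- $r$ belongs to $C_*$;
- a $w$-node in the tail would have both private neighbours in the boundary, but at most one of them is on a rail;
- if the tail met the second column, the boundary would lie on the rails of both columns, which are disjoint.

So the far end is in the head.

Let $Y$ consist of the source and the stations whose exits are in the tail. We have shown that the link of every arc leaving $Y$ covers $W$. These arcs have total value at least $1=f(W)$.

(b) For a $w$-node $w$, use the setpair with tail $\{w\}$ whose boundary is the set of base neighbours of $w$.

Given $Y$, let $W_t$ be the set of its exits. Let $\Gamma(W)$ consist of the first node outside $W_t$ on each rail. No base edge covers $W$, and $f(W)=1$.

A link covering $W$ represents an arc of this column. Its end in $W_t$ cannot be the entry of the arc's second vertex, for then its other end would also be in $W_t$. So the arc starts in $Y$. It ends at the sink or at a station whose entry is in the head, and thus it leaves $Y$. This proves the inequality. For height 1 every source–sink cut has this form, and the max-flow min-cut theorem gives a unit flow. ∎

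### A.2. Proof of Claim 2.3

Let $x$ be feasible. Put $z=x-x^*$ on the free links, and $\sigma=\sigma(x)$. Let $Q_j$ be the set of $a$ for which $e_{j,a,i}$ has been bought. Let $T_j$ be the sum of $z$ over the free tolls of $A_j$. For $i<i'\le R$, put $L_{j,i'}=\sum_az(e_{j,a,i'})$.

Inequality (3) with $Q=\emptyset$ gives $L_{j,i'}\ge0$. The inequalities (3) with $Q=Q_j$ at levels $i,\dots,R$ involve only free links, and their sum gives

$$T_j+\sum_{a\in Q_j}z(e_{j,a,R+1})\ge0.$$

The links $e_{j,a,R+1}$ are distinct core links, so (4) gives $\sum_jT_j\ge-\kappa\sigma$. The core links contribute exactly $(\kappa R+1)\sigma$ to $c\cdot z$. Therefore

$$
c\cdot z=(\kappa R+1)\sigma+i\sum_jT_j+\sum_j\sum_{i'>i}(i'-i)L_{j,i'}\ \ge\ \sigma+\sum_j\sum_{i'>i}(i'-i)L_{j,i'}\ \ge\ 0 .
$$

So $x^*$ is optimal.

Suppose $c\cdot z=0$. Then $\sigma$ and all $L_{j,i'}$ vanish, and $z$ vanishes on the core links. We proceed downward from $i'=R$. Assume $z$ vanishes on all links $e_{j,a,i'+1}$. Inequality (3) with $Q=\{1,\dots,p\}\setminus\{a\}$ then shows that $z\ge0$ on each free toll of level $i'$. If $i'>i$, these values are zero because $L_{j,i'}=0$. If $i'=i$, they are zero because $c\cdot z=0$. Hence $z=0$. ∎

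### A.3. Proof of Claim 2.4

(a) There are finitely many link LPs, each with finitely many vertices. So for small $\eta$, every optimum is also optimal for $\eta=0$. We may therefore take $\eta=0$.

Consider the *reference solution*, which sends $\gamma_j$ along each line route of column $j$ and $\beta_j$ along its detour. Each point and each $z_j$ receives exactly 1. A gate of class $j$ receives $2\gamma_j+1-\beta_j$, which exceeds 1 by (5). This solution is feasible by Claim 2.1(a).

Let $x$ be any feasible solution, extended by 1 on the bought links. By Claim 2.1(b), each network has a unit flow bounded by $x$. Let $\varphi_e$ be the flow on link $e$, and $\varphi_\ell$ the flow on line route $\ell$. For a node $w$ of positive weight, write the total flow on its links as $1+\Delta_w$. Let $\Lambda$ be the set of lines whose gate link has been bought. The cost of $x$ on the free links is

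$$
13(p+1)+\sum_wy_w(1+\Delta_w)-\sum_{\ell\in\Lambda}\varphi_\ell+\sum_{e\text{ free}}c_e(x_e-\varphi_e).\tag{7}
$$

The links at such a node $w$ are free, cost at least $2y_w$ each, and have total $x$-value at least 1. So the last sum in (7) is at least $\sum_w2y_w\max(0,-\Delta_w)$. Put

$$\sigma_1=\frac1p\sum_{\text{points }w}|\Delta_w|,\qquad\sigma_2=\sum_{j<p}|\Delta_{z_j}|,$$

and let $j(\ell)$ be the class of $\ell$. The cost of $x$ exceeds that of the reference solution by at least

$$7\sigma_1+2\sigma_2-\sum_{\ell\in\Lambda}(\varphi_\ell-\gamma_{j(\ell)}).\tag{8}$$

We now bound the sum in (8). Let $a_j$ be the average of $\varphi_\ell$ over class $j$. Summing $\Delta_w$ over all points gives $p^2(\sum_ia_i-1)$, so $|\sum_ia_i-1|\le\sigma_1/p$. Two nonparallel lines meet exactly once. Hence, for $\ell$ in class $j$,

$$\sum_{w\in\ell}\Delta_w=p(\varphi_\ell-a_j)+p\Big(\sum_ia_i-1\Big),$$

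and therefore

$$|\varphi_\ell-a_j|\le\frac1p\sum_{w\in\ell}|\Delta_w|+\frac{\sigma_1}p.\tag{9}$$

The sum of (9) over one class is at most $2\sigma_1$. Its sum over $\ell_0,\dots,\ell_{p-2}$ is at most $3\sigma_1$, since each point is on at most two of these lines.

Put $d_j=|a_j-\gamma_j|$. We have $\Delta_{z_0}=pa_0-1$, and $\Delta_{z_j}=pa_j+\varphi_{\ell_{j-1}}-1$ for $1\le j<p$. The recurrence for $\gamma_j$ gives

$$pd_0=|\Delta_{z_0}|,\qquad pd_j\le|\Delta_{z_j}|+d_{j-1}+|\varphi_{\ell_{j-1}}-a_{j-1}|.$$

Summing, we get $(p-1)\sum_{j<p}d_j\le\sigma_2+3\sigma_1$. The set $\Lambda$ consists of whole classes and a part of at most one more, all different from class $p$. Thus

$$\sum_{\ell\in\Lambda}(\varphi_\ell-\gamma_{j(\ell)})\le p\sum_{j<p}d_j+2\sigma_1\le6\sigma_1+\tfrac43\sigma_2 .$$

So (8) is at least $\sigma_1+\frac23\sigma_2$, and an optimal $x$ has $\sigma_1=\sigma_2=0$. The estimates above then give $a_j=\gamma_j$ for $j<p$, then $a_p=\gamma_p$, and finally $\varphi_\ell=\gamma_{j(\ell)}$ for every line. By (7), optimality also forces $x_e=\varphi_e$ on every free link.

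A free gate link of column $j$ therefore has value $2\gamma_j$. The other links of its line routes have value $\gamma_j$, and its direct and detour links have value at most $\beta_j$. Now apply (5).

(b) Suppose a feasible $x$ is positive on some link of a detour. Choose a unit flow in that network, and let $\tau$ be the amount it sends along the detour. Set all links of the detour to zero, and raise the direct link by $\tau$, capped at 1.

The network still carries a unit flow, and every gate still has its bought gate link. So the new vector is feasible by Claim 2.1(a). If $\tau>0$, its cost is lower by at least $\eta\tau$. If $\tau=0$, we have removed a positive cost and added none. Hence $x$ was not optimal. ∎

### A.4. Proof of Claim 3.1

The first step below is standard uncrossing with a concave potential; compare [2, Section 5]. The second is a fractional form of the uncrossing of small tight sets used by Jordán [10].

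Identify each setpair with its reverse. As $x$ is extreme and $\|x\|_\infty<1$, the vectors $\chi(W)$ of the tight setpairs span $\mathbb R^{E_x}$. Choose a vector $b$ in their cone that lies in no proper subspace spanned by some of them. Put

$$d(W)=|W_t|-|W_h|,\qquad\psi(W)=n^2-d(W)^2>0.$$

Among the representations $b=\sum_Wy_W\chi(W)$ over tight setpairs with $y\ge0$, choose one minimizing $\sum_Wy_W\psi(W)$. The vectors of the setpairs with $y_W>0$ span $\mathbb R^{E_x}$. Let $\mathcal L$ index a basis among them.

*Step 1: if two members $A,B$, in any orientations, have intersecting tails and intersecting heads, then they are comparable.*

Consider the corners $(A_t\cap B_t,A_h\cup B_h)$ and $(A_t\cup B_t,A_h\cap B_h)$. Their $f$-values sum to $f(A)+f(B)$. Every edge covers at most as many corners as members of $\{A,B\}$. So the corners are open, and feasibility implies that their constraints hold with equality and that their vectors sum to $\chi(A)+\chi(B)$. Each corner is tight or has the zero vector.

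Their $d$-values sum to $d(A)+d(B)$. If $A,B$ are incomparable, the $d$-value of the first corner is less than both $d(A)$ and $d(B)$. The corners then have a smaller total $\psi$. Moving a little weight from $A,B$ to the tight corners contradicts the choice of $y$.

From now on, orient every member so that $|W_t|\le|W_h|$.

*Step 2: if the tails of two members $A,B$ meet, then so do their heads.*

Suppose the heads are disjoint, and assume $|A_t|\ge|B_t|$. Put $q=n-k\ge1$, so that $f(W)=|W_t|+|W_h|-q$. Let $I=A_t\cap B_t$, and consider the open setpair $U=(I,A_h\cup B_h)$. We show that $U$ is tight and $\chi(U)=\chi(A)+\chi(B)$.

If $|A_t|=1$, then $A_t=B_t=I$ and the vector identity is immediate. Since $f(U)=f(A)+f(B)+q-1$, feasibility shows that $U$ is tight.

Let $|A_t|\ge2$, and write $x(X,Y)$ for the value of the edges between $X$ and $Y$. For $u\in A_t$, the constraint of $(A_t\setminus\{u\},A_h)$ gives $x(\{u\},A_h)\le1$. Using $|B_t|\le|A_t|\le|A_h|$, we obtain

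$$f(U)\le x(I,A_h)+x(I,B_h)\le|I|+f(B)\le|I|+|A_h|+|B_h|-q=f(U).$$

Thus $U$ is tight, $x(I,B_h)=f(B)$, and $|B_t|=|A_t|$. We may now exchange the roles of $A$ and $B$ to get $x(I,A_h)=f(A)$. So every edge of $E_x$ covering $A$ or $B$ has its tail end in $I$, and the vector identity follows.

In both cases $|d(U)|>|d(A)|$, so $\psi(U)<\psi(A)+\psi(B)$. Moving weight from $A,B$ to $U$ again contradicts the choice of $y$.

Steps 1 and 2 prove (a). For (b), suppose the tails are disjoint and neither lies in the other's boundary. Then $A_t$ meets $B_h$ and $A_h$ meets $B_t$. By Step 1, $A$ is comparable with the reverse of $B$. One possibility is $A_t\subseteq B_h$ and $B_t\subseteq A_h$, as required. The other is $B_h\subseteq A_t$ and $A_h\subseteq B_t$. Since tails are no larger than heads, this would make $A$ the reverse of $B$, which is excluded. ∎

### A.5. Proof of Claim 3.2

Let $S$ mark $(u,v)$, and put $C=S^-$. Suppose $(v,u)$ is a dart with top $D$. Then $u\in C_t\cap D_h$ and $v\in D_t\cap C_h$. So $C$ and $D$ are incomparable, and Claim 3.1 gives $D_t\subseteq C_h$. Since $C$ is the top of $(u,v)$, we have $v\notin S_h$.

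If $D_t$ meets $S_t$, then $D\prec S$, because $u\in S_t\setminus D_t$. In this case $D$ lies at or below a light child of $S$. Otherwise apply Claim 3.1(b) to $S$ and $D$. The nodes $u$ and $v$ rule out two of the alternatives, leaving $D_t\subseteq\Gamma(S)$. In both cases $D_t\subseteq C_h\setminus S_h$.

Suppose that both darts are marked. By symmetry, assume $|C|\le|D|$. Since $S$ is flat,

$$|S|-|C|=|C_h\setminus S_h|\ge|D|\ge|C|.$$

As $S$ is not exceptional, $|C|\ge k$. Then $|D|\ge k>|\Gamma(S)|$, so $D$ lies at or below a light child of $S$. Hence $S$ has two children of size at least $k\ge s$, a contradiction. ∎

### A.6. Proof of Claim 3.3

Let $\mathcal L_\theta$ be the upward closed family of members of size at least $\theta$. Let $g_\theta$ be the total value of the unmarked darts with top in $\mathcal L_\theta$. Every dart has value at most $1/p$, so

$$J\ge p\sum_{\theta=1}^{s+1}g_\theta .$$

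Fix $\theta\le s$. For $S\in\mathcal L_\theta$, let $b(S)$ be the value of the darts that leave $S$ but leave no child of $S$ in $\mathcal L_\theta$. Each dart with top in $\mathcal L_\theta$ is counted in exactly one $b(S)$. If $S$ is flat and $S^-\in\mathcal L_\theta$, let $b'(S)$ be $b(S)$ minus the value of the dart marked by $S$. Otherwise let $b'(S)=b(S)$. Then $g_\theta=\sum_{S\in\mathcal L_\theta}b'(S)$. There are three cases.

1. *$S$ has no child in $\mathcal L_\theta$.* Then $b'(S)=f(S)$. Each heavy path with $m_P\ge\theta$ contains exactly one such $S$. The members of size exactly $\theta$ on this path have the same tail and strictly decreasing heads. So their $f$-values are distinct and at most $f(S)$. Those of the form $T^-$ with $T$ falling have $f$-value at least 2. Hence $b'(S)$ is at least 1 plus the number of falling $T$ on the path with $|T^-|=\theta$.

2. *$S$ has exactly one child in $\mathcal L_\theta$.* This child is $S^-$, and $b(S)$ equals $f(S)-f(S^-)$ plus the value of the darts with top $S^-$. Thus $b'(S)\ge0$ if $S$ is flat, and $b'(S)\ge1$ if $S$ is rising. In the remaining cases $b'(S)=b(S)\ge0$. Every rising $S$ with $\min(|S^-|,s)=\theta$ belongs to this case, since a second child of size at least $\theta$ would make it exceptional.

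3. *$S$ has at least two children in $\mathcal L_\theta$.* Then $b'(S)\ge-1/p$. There are at most as many such members as there are in case 1.

It follows that

$$
g_\theta\ge\Big(1-\frac1p\Big)\#\{P:m_P\ge\theta\}+\#\{S\text{ falling}:|S^-|=\theta\}+\#\{S\text{ rising}:\min(|S^-|,s)=\theta\}.
$$

Finally, if $S$ is falling, the darts with top $S^-$ are unmarked and have total value at least $f(S^-)-f(S)\ge1$. So $g_{s+1}$ is at least the number of falling $S$ with $|S^-|>s$. Adding these bounds proves the claim. ∎

### A.7. Proof of Claim 3.4

We have $|E_x|=|\mathcal L|$, and by Claim 3.2 distinct flat members mark darts of distinct edges. So at most $\nu+\sum_P\epsilon_P$ edges have no marked dart. Each of them contributes at most $2(s+1)$ to $J$.

It remains to bound the weight of the reverses of marked darts. For a flat $S$, let $D(S)$ be the top of the reverse of its marked dart. We ignore $S$ if this reverse is not a dart.

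For each heavy path $P$, order the nodes of its largest tail so that every tail on $P$ is an initial segment. Select the first $\min(m_P,s+1)$ nodes, and let $N$ be the set of all selected nodes. Then $|N|\le\sum_P\min(m_P,s+1)$, and every member $D$ has $|D_t\cap N|\ge\min(|D|,s+1)$. It therefore suffices to show that the number of *pairs* $(S,v)$ with $v\in D(S)_t\cap N$ is at most

$$\sum_P\min(m_P,M)+\mu|N|.\tag{10}$$

By Claim 3.2, $D(S)_t\subseteq S^-_h\setminus S_h$. For the flat members $S$ of one path $P$, the sets $S^-_h\setminus S_h$ are disjoint and have sizes $|S|-|S^-|$. So $P$ has at most $m_P$ pairs, and at most one for each node $v$.

*The case $\mu=n/M$.* Each path with $m_P\ge M$ contains a minimal member among those of size at least $M$. These members have disjoint tails, so there are at most $n/M$ such paths. Each has at most $|N|$ pairs, and (10) follows.

*The case $(M,\mu)=(k,\lambda)$.* Let $(S,v)$ be a pair on $P$, and let $U$ be the highest member of $P$. Since $v\notin S_h$, we have $v\notin U_h$. At most $\min(m_P,k)$ pairs on $P$ have $v\in\Gamma(U)$. We show that, over all paths, each node $v$ occurs in at most $\lambda$ pairs with $v\in U_t$.

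For such a pair, $D(S)$ is comparable with $U$ and incomparable with $S^-$. So it lies at or below a light child $C$ of some member $T\succeq S$ of $P$. In particular $v\in C_t$.

We claim that $|C|<k$. If $T=S$, then $|C|<s\le k$ because $S$ is not exceptional. If $T\succ S$, then $T^-\succeq S$, so $v\notin T^-_h$. By Claim 3.1(b), the tail of one of the siblings $C,T^-$ lies in the boundary of the other. Since $|C|\le|T^-|$, we again get $|C|<k$.

The members whose tails contain $v$ form a chain, and the parent of a light child has at least twice its size. So this chain contains at most $\lambda$ light children of size less than $k$. The child $C$ determines $P$, and $P$ and $v$ determine $S$. This proves (10). ∎
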